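\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,booktabs}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\1{\mathbf 1}
\def\kl{\operatorname{kl}}
\def\Reg{\operatorname{Reg}}
\def\tpi{\widetilde\pi}
\def\Proof{\noindent{\bf Proof.} }
\def\EndProof{\hfill$\Box$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{example}[theo]{Example}
\numberwithin{equation}{section}

\title{Sharp Asymptotic Regret of Offline and Sequential\\ Price Tests under Monotone Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer that wants to price according to demand has to learn demand from a price test. We determine the minimax cost of this learning, including its leading constant, when margins lie in $[0,1]$, only purchase decisions are observed, and demand is merely assumed to be nonincreasing in the price. Consider $n$ customers and a worst-case class of $N$ pricing rules, where $\log n\ll\log N\ll n$. The best offline test has regret asymptotic to $\frac23(\log N/n)^{1/3}$. This is attained by an explicit kernelized inverse propensity score rule, with a test density asymptotically proportional to the squared margin. For sequential tests the constant is $\kappa\approx0.6146$, and it stays the same if all profit lost during the test is counted. The minimax cumulative regret of online pricing against $N$ rules is therefore asymptotic to $\kappa\, n^{2/3}(\log N)^{1/3}$. In this regime, separating data collection from decision-making costs about $27.6\%$ more customers.
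\end{abstract}

\section{Introduction}
The premium of an insurance contract has to cover its expected claims, but the margin on top of this amount is a commercial decision. A good margin depends on how customers react to prices, and this reaction is measured in randomized price tests. The insurer must decide which prices to test, how many quotes to use, and whether to adjust the test while it runs.

\cite{GSW} treat this as an off-policy problem. They advocate a single randomized test, after which any number of pricing rules can be compared offline. Their kernelized inverse propensity score (IPS) estimator needs no model in the customer features, but it assumes that the expected reward is a linear combination of known functions of the price. They prove unbiasedness and variance bounds, and they study the optimized policies by simulation. This leaves three questions. How much profit must any method lose if no regression assumption is available? Which test and which kernel attain this loss? And what does the insurer give up by working offline?

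The order of the loss is known from the literature on posted prices. \cite{KL} show that competing with the best single price over $n$ customers costs $n^{2/3}$ in total, up to a logarithmic factor. Against $N$ feature-based rules, the Exp4 algorithm of \cite{Auer} on a price grid loses $O(n^{2/3}(\log N)^{1/3})$; its textbook analysis gives a constant of about $2.38$. \cite{XW22} use this approach for linear rules and show that it is optimal up to logarithmic factors. Later work finds optimal exponents in semiparametric valuation models \citep{Tullii,XW26,Gong}, and \cite{Leme} study how many price queries are needed to find a good single price. These results concern orders of magnitude. They cannot settle the choice between offline and sequential tests, because the orders turn out to agree. To our knowledge, the leading constant was not known for either type of test.

Our tools come from several sources. IPS estimation goes back to \cite{HT}, with control variates as in \cite{Dudik} and kernel smoothing as in \cite{KZ}. The logarithmic transformation of scores follows \cite{Catoni} and \cite{Sakhi}. Triangular kernels give sharp constants in sup-norm regression \citep{Korostelev}. Our sequential algorithm is an instance of exploration by optimization \citep{LS,LG,Foster,XZ}, which turns a Bayesian comparison of regret and information \citep{RVR} into a worst-case guarantee. Our lower bounds use random experts, as \cite{CB} do for the sharp constant under full information, and truncated likelihood ratios, as in \cite{HV}.

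We contribute three results, all for nonincreasing demand. First, for worst-case classes with $\log n\ll\log N\ll n$, we show that the offline constant is $2/3$, and we give a test and a kernelized IPS rule that attain it. Second, in the same regime, we show that the sequential constant is
\begin{equation}\label{kappa}
\kappa=\Big(6\max_{0<c<1}c^2\zeta(c)\Big)^{1/3}\approx0.6146,\qquad
\zeta(c)=\int_c^1\Big(1-\frac ca\Big)da=1-c+c\log c,
\end{equation}
whether or not the losses during the test are counted. The main new ingredient is a sharp inequality for measures on intervals (Proposition~\ref{prop:interval}). It shows that irregular demand curves, such as staircases, cannot make exploration more expensive at leading order. Third, we find the sharp offline regret for linear tariffs of any fixed dimension, when test prices are drawn independently.

Section~\ref{sec:problem} sets up the problem and states the main theorem. Sections~\ref{sec:offline} and~\ref{sec:seq} construct the offline and the sequential procedure, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:appl} treats uniform tests and linear tariffs.

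\section{Problem formulation}\label{sec:problem}
A customer has features $X\in\mathcal X$ with law $P$. The action $A\in[0,1]$ is the margin over the fair premium, in units of the largest admissible margin. We also call it the price. The conversion $C\in\{0,1\}$ equals one with probability $p(X,A)$, and the reward is $R=AC$. A \emph{market} is a pair $(P,p)$ such that
\begin{equation}\label{monotone}
a\mapsto p(x,a)\quad\text{is nonincreasing for every }x\in\mathcal X.
\end{equation}
Apart from measurability, nothing else is assumed. A policy $\pi:\mathcal X\to[0,1]$ has value $V(\pi)=\E[\pi(X)p(X,\pi(X))]$. For a stochastic policy we also average over its action. By \eqref{monotone}, lowering prices by at most $\varepsilon$ lowers the value by at most $\varepsilon$.

In a \emph{price test}, $n$ customers with i.i.d.\ features arrive. Customer $i$ is offered $A_i\sim\tpi_i(\cdot\mid X_i)$ and, given everything observed so far, converts with probability $p(X_i,A_i)$. We distinguish three nested types of test.
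\begin{enumerate}
\item[(i)] In a \emph{sequential} test, the logging policy $\tpi_i$ may depend on all earlier observations and on auxiliary random numbers.
\item[(ii)] An \emph{offline} test is a sequential test in which $\tpi_i$ does not use earlier conversions.
\item[(iii)] In an \emph{independent} test, the $\tpi_i$ are fixed in advance. This is the sampling scheme of \cite{GSW}.
\end{enumerate}
After the test, the insurer selects a possibly stochastic policy $\widehat\pi$. It is compared with a known class $\Pi$ of policies, but it need not belong to $\Pi$. The \emph{final regret} and the \emph{running regret} are
\[
\sup_{\pi\in\Pi}V(\pi)-\E[V(\widehat\pi)]
\qquad\text{and}\qquad
\sup_{\pi\in\Pi}V(\pi)-\frac1n\sum_{i=1}^n\E[R_i].
\]
The minimax regret for $\Pi$ is the infimum over procedures of the supremum over markets. We take a further supremum over all feature spaces and all classes with $|\Pi|\le N$. This defines $\Reg_{\rm off}(n,N)$ for the final regret of offline tests, $\Reg_{\rm seq}(n,N)$ for the final regret of sequential tests, and $\Reg_{\rm run}(n,N)$ for their running regret. Choosing $\widehat\pi=n^{-1}\sum_i\tpi_i$ shows that $\Reg_{\rm seq}\le\Reg_{\rm run}$. Throughout, logarithms are natural and
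\[
\rho=\Big(\frac{\log N}{n}\Big)^{1/3}.
\]

\begin{theo}[Sharp minimax regret]\label{thm:main}
(a) For all $n\ge1$ and $N\ge2$ with $\rho\le1$,
\[
\Reg_{\rm off}(n,N)\le\tfrac23\rho+5\rho^{7/4},\qquad
\Reg_{\rm run}(n,N)\le\kappa\rho+O(\rho^{8/7}),
\]
with an absolute implied constant.

(b) If $n\to\infty$, $\log n=o(\log N)$ and $\log N=o(n)$, then
\[
\Reg_{\rm off}(n,N)\sim\tfrac23\,\rho,\qquad
\Reg_{\rm seq}(n,N)\sim\Reg_{\rm run}(n,N)\sim\kappa\,\rho.
\]
\end{theo}

Part (a) is proved in Example~\ref{ex:tests} and Proposition~\ref{prop:online}. Part (b) then follows from Propositions~\ref{prop:lowoff} and~\ref{prop:lowseq}.

\section{Kernelized controls for offline tests}\label{sec:offline}
Consider an independent test whose logging policies have densities satisfying
\begin{equation}\label{coverage}
\tpi_i(a\mid x)\ge\frac{a\max(a,\sigma)}{M},\qquad 0<a\le1,
\end{equation}
for some $\sigma\in(0,1]$ and $M>0$. Integration shows that $M\ge1/3$.

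\subsection{Kernel construction}
A customer who accepts a price also accepts a lower one, so we smooth in one direction only. Set
\[
h=(3M)^{1/3}\rho,\qquad K(w)=\frac2h\Big(1-\frac wh\Big)\1_{\{0\le w\le h\}}.
\]
This density has mean $h/3$, and $\int K^2=4/(3h)$. For a policy $\pi$, let $\pi^K$ be the stochastic policy that offers $(\pi(x)-W)_+$ with $W\sim K$. The kernelized IPS score of a price $b$ is
\begin{equation}\label{score}
Z_i(b)=\frac23\int_0^1aK(b-a)\,da+\Big(R_i-\frac23A_i\Big)\frac{K(b-A_i)}{\tpi_i(A_i\mid X_i)}.
\end{equation}
It uses a fixed conversion rate of $2/3$ as control variate. We have
\begin{equation}\label{unbiased}
\E[Z_i(b)\mid X_i]=\int_0^1a\,p(X_i,a)K(b-a)\,da,
\end{equation}
so $Z_i(\pi(X_i))$ is unbiased for $V(\pi^K)$. Put
\[
\beta=\frac{4M}{3\sigma h},\qquad\theta=\frac{3h^2}{2M},\qquad\eta=\frac1{1/\theta+\beta}.
\]
By \eqref{coverage}, $Z_i(b)\ge-\beta>-1/\eta$. We deploy $\widehat\pi=\bar\pi^K$, where
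\begin{equation}\label{rule}
\bar\pi\in\underset{\pi\in\Pi}{\arg\max}\;S(\pi),\qquad S(\pi)=\sum_{i=1}^n\log\big(1+\eta Z_i(\pi(X_i))\big).
\end{equation}

\subsection{Statistical properties}
The smoothing loss increases with the conversion rate, while the second moment of $C-2/3$ decreases with it. The parameters above make these two effects cancel.

\begin{proposition}[Regret bound]\label{prop:offline}
Let $|\Pi|\le N$ with $N\geq2$, and assume \eqref{coverage}. In every market, the final regret of rule \eqref{rule} is at most $\frac23h+3h^2/\sigma$.
\end{proposition}

\Proof
By independence and unbiasedness, $\E\exp\{S(\pi)-n\eta V(\pi^K)\}\le1$ for every $\pi$. Summing over $\Pi$ and using Jensen's inequality gives $\E[S(\bar\pi)-n\eta V(\widehat\pi)]\le\log N$. Hence, for every $\pi\in\Pi$,
\begin{equation}\label{off1}
\E[V(\widehat\pi)]\ge\frac{\E[S(\pi)]}{n\eta}-\frac{\rho^3}{\eta},
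\qquad\text{where}\quad\frac{\rho^3}\eta=\frac{2h}9+\frac{4h^2}{9\sigma}.
\end{equation}
For $0<e<1$ and $x\ge-e$, differentiation shows that $\log(1+x)\ge x-x^2/(2(1-e))$. Since $\eta/(1-\eta\beta)=\theta$, every score $Z$ satisfies $\eta^{-1}\log(1+\eta Z)\ge Z-\theta Z^2/2$.

Condition on $X_i=x$, and write $b=\pi(x)$, $y=p(x,b)$ and $Z=Z_i(b)$. On the support of $K(b-\cdot)$ we have $p(x,a)\ge y$. Thus \eqref{unbiased} gives $1\ge\E Z\ge y(b-h/3)_+$. Moreover, $\E[(C_i-2/3)^2\mid A_i=a]=4/9-p(x,a)/3$ and $a^2/\tpi_i(a\mid x)\le M$. Bounding the variance of $Z$ by the second moment of the last term in \eqref{score}, we get
\[
\E Z^2\le1+\frac{4M}{3h}\Big(\frac49-\frac y3\Big).
\]
It follows that
\[
\E\Big[Z-\frac\theta2Z^2\Big]\ge by-\frac{hy}3-h\Big(\frac49-\frac y3\Big)-\frac\theta2=by-\frac{4h}9-\frac\theta2.
\]
Insert this into \eqref{off1}, and use $\theta/2\le9h^2/4$ and $9/4+4/9\le3$.
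\EndProof

\begin{example}\label{ex:tests}\normalfont
The uniform test satisfies \eqref{coverage} with $M=\sigma=1$. Its regret is therefore at most $(8/9)^{1/3}\rho+O(\rho^2)$.

A better test takes equality in \eqref{coverage}, with $\sigma=\rho^{1/4}\le1$ and $M=1/3+\sigma^3/6$. Then $h\le(1+\sigma^3/6)\rho$, and the regret is at most $\frac23\rho+5\rho^{7/4}$. This is the first bound of Theorem~\ref{thm:main}(a). As $\rho\to0$, the test density tends to $3a^2$, the density of the largest of three independent uniform prices. The test uses neither the features nor the form of the policies.
\end{example}

\section{Sequential tests}\label{sec:seq}
To bound the running regret, we need a price that is informative and nearly optimal at the same time. If the average demand curve has many small steps, an informative price can lose an amount of the same order as the regret itself. We therefore have to control all such curves at leading order. This is done by an inequality for intervals.

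\subsection{An inequality for intervals}

\begin{lemma}\label{lem:shape}
Let $\varphi:(0,1)\to(0,1]$ be nonincreasing, and set
\[
z=2\int_0^1\varphi(r)\,dr,\qquad u=\frac1z\int_0^1\varphi(r)^2dr,\qquad v=\frac2z\int_0^1r\varphi(r)\,dr.
\]
Then
\begin{equation}\label{shape}
u+v-\frac23+\frac{1-z}{18}\Big(\frac1u+\frac1v\Big)\ge0.
\end{equation}
\end{lemma}

\Proof
Suppose first that $z\le1$, and put $s=u+v$. Integrating the inequality $\varphi^2+2r\varphi\ge2\sqrt z\,\varphi-(\sqrt z-r)_+^2$ gives $zs\ge\frac23z^{3/2}$, that is, $z\le9s^2/4$. As $1/u+1/v\ge4/s$, the left side of \eqref{shape} is at least
\[
s-\frac23+\frac{2(1-z)}{9s}\ge\frac s2+\frac2{9s}-\frac23\ge0.
\]

Now let $z>1$. Write $\varphi(r)=1-r+\Delta(r)$, and set $e=\int\Delta$, $f=\int(2r-1)\Delta$ and $q=\int\Delta^2$. Then
\[
z=1+2e,\qquad zu=\tfrac13+e-f+q,\qquad zv=\tfrac13+e+f.
\]
Here $e>0$, and $q\ge e^2+3f^2$ by Bessel's inequality. Since $\int(2r-1)\varphi\in[-1/4,0]$ and $f=1/6+\int(2r-1)\varphi$, we have $|f|\le1/6$. With $g=1+3e$, it follows that
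\[
u+v-\frac23\ge\frac{2e/3+e^2+3f^2}{z},\qquad
\frac{z-1}{18}\Big(\frac1u+\frac1v\Big)\le\frac{2ezg}{3(g^2-9f^2)}.
\]
The claim now follows from the identity
\[
\Big(\frac{2e}3+e^2+3f^2\Big)(g^2-9f^2)-\frac23ez^2g
=\frac{e^2g(1+e)}3+3f^2(1+4e+6e^2-9f^2),
\]
whose right side is nonnegative.
\EndProof

\begin{proposition}[Interval inequality]\label{prop:interval}
Let $L,\Gamma>0$. Let $\tau:[0,L]\to[0,L]$ be nondecreasing, with finitely many values and with $\tau(a)\ge a$. Let $\nu$ be a finite measure on $\{(l,b):0\le l\le b\le L\}$ with total mass $|\nu|$. Suppose that
\begin{equation}\label{hyp}
\int\1_{\{b\ge a\}}\,(\tau(a)-l)_+^2\,d\nu\le\Gamma\,(\tau(a)-a)\qquad\text{for all }a\in[0,L].
\end{equation}
Then
\[
\int(b-l)\,d\nu\le\frac23\sqrt{\Gamma L|\nu|}+\frac\Gamma9.
\]
\end{proposition}

\Proof
We show that, for $\Gamma=9$,
\begin{equation}\label{normalized}
\int(b-l-1)\,d\nu\le L+1.
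\end{equation}
For general $\Gamma$, divide all lengths by $g>0$ and multiply $\nu$ by $9g/\Gamma$. Then \eqref{normalized} gives $\int(b-l)\,d\nu\le g|\nu|+\Gamma L/(9g)+\Gamma/9$, and it remains to optimize over $g$.

\medskip\noindent\emph{Step 1: weights for the constraints.}
Let $\tau=\tau_j$ on $(a_{j-1},a_j)$, where $0=a_0<\dots<a_J=L$. Then $\tau_j\ge a_j$ and $\tau_J=L$. We construct a nondecreasing step function $t$ on an interval $[-1/4,m_J]$, together with
\begin{equation}\label{alpha}
\alpha(m)=1+\min_{w\in\mathbb R}\Big\{w+\int_{-1/4}^m(t(k)-w)_+^2\,dk\Big\},\qquad m\ge0.
\end{equation}
Start with $t=0$ on $[-1/4,0]$ and $m_0=0$. The minimizer at $m=0$ is $w=-2$, so $\alpha(0)=0$. Given $m_{j-1}$ with $\alpha(m_{j-1})=a_{j-1}$, continue with $t=\tau_j$ up to the first point $m_j$ with $\alpha(m_j)=a_j$. This point exists, because $\alpha$ is continuous and $\alpha(m)\ge1+\tau_j-1/(4(m-m_{j-1}))$.

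The minimizer $w=w(m)$ in \eqref{alpha} is determined by
\begin{equation}\label{level}
\int_{-1/4}^m(t(k)-w)_+\,dk=\frac12.
\end{equation}
It is continuous and strictly increasing in $m$, and it is smooth outside a finite set. Let $H=t(m)-w>0$, and let $D>0$ be the length of the interval $\{k\le m:t(k)>w\}$. With integrals over $[-1/4,m]$, define the continuous functions
\[
F=\int(t(k)-w)_+^2\,dk,\quad G=2\int(m-k)(t(k)-w)_+\,dk,\quad Q=\int(m-k)(t(k)-w)_+^2\,dk.
\]
Then $\alpha=1+w+F$. Differentiating \eqref{level} and these integrals gives, outside a finite set,
\begin{equation}\label{ode}
w'=\frac HD,\qquad F'=H^2-\frac HD,\qquad G'=1-HD,\qquad Q'=F-\frac{GH}D,\qquad\alpha'=H^2.
\end{equation}
In particular, $\alpha$ is an increasing bijection from $[0,m_J]$ to $[0,L]$, and $t(m)=\tau(\alpha(m))$ almost everywhere.

Given $(l,b)$, take $m=\alpha^{-1}(b)$ and $w=l$ in \eqref{alpha}. As $l\ge0$, the range $k\le0$ contributes nothing, so
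\[
b-l-1\le\int_0^{m_J}\1_{\{b\ge\alpha(k)\}}(t(k)-l)_+^2\,dk.
\]
Integrate with respect to $\nu$ and apply \eqref{hyp}. We have $t-\alpha=H-F-1$, $6H-9\le H^2$ and $\int_0^{m_J}H^2\,dm=L$. Therefore
\begin{equation}\label{step1}
\int(b-l-1)\,d\nu\le9\int_0^{m_J}(H-F-1)\,dm\le L+\int_0^{m_J}(3H-9F)\,dm.
\end{equation}

\medskip\noindent\emph{Step 2: a potential for the remainder.}
Apply Lemma~\ref{lem:shape} to $\varphi(r)=(t(m-rD)-w)/H$. By \eqref{level}, its parameters are $z=1/(HD)$, $u=F/H$ and $v=G/D$. From \eqref{ode},
\[
H(u+v)=2F-Q',\qquad H(1-z)\Big(\frac1u+\frac1v\Big)=\Big(\log\frac FG\Big)'.
\]
Multiplying \eqref{shape} by $9H/2$ thus gives
\[
3H-9F\le\Big(\frac14\log\frac FG-\frac92\,Q\Big)'.
\]
At $m=0$ we have $F=1$ and $G=Q=1/8$. For every $m$, the integrand in \eqref{level} lies in $[0,H]$, which implies $F\le H/2$ and $G\ge1/(4H)$. At $m=m_J$ we have $t=\alpha=L$, so $H=F+1$. Hence $H\le2$ and $F/G\le2H^2\le8$ at this point. Since $Q\ge0$, the last integral in \eqref{step1} is at most $9/16$. This proves \eqref{normalized}.
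\EndProof

\subsection{Regret and information}
Let $\mathcal A_n=\{0,1/n,\dots,1\}$, and let $\mathcal D$ be the polytope of nonincreasing functions $\mathcal A_n\to[0,1]$. We write $\kl(y,q)$ for the Kullback--Leibler divergence between Bernoulli laws with means $y$ and $q$.

\begin{proposition}[Information bound]\label{prop:info}
There is an absolute constant $C_0$ with the following property. Let $(B,p)$ be a random element of $\mathcal A_n\times\mathcal D$ with finitely many values. Set $\bar p=\E p$ and $I(a)=\E\kl(p(a),\bar p(a))$. Then, for all $\lambda>0$,
\begin{equation}\label{info}
\min_{a\in\mathcal A_n}\big\{\E[Bp(B)]-a\bar p(a)-\lambda I(a)\big\}
\le v(\lambda):=2\Big(\frac\kappa3\Big)^{3/2}\lambda^{-1/2}+C_0\lambda^{-4/7}.
\end{equation}
\end{proposition}

\Proof
Call the left side $v_0$. We may assume $v_0>0$. As $v_0\le1$, we may also assume $\lambda\ge2^7$. Put $\varepsilon=\lambda^{-1/7}\le1/2$, $\xi=\varepsilon^3$, $Y=p(B)$ and $c=\E[BY]-v_0$. Extend $p$ to $[0,1]$ by $p(a)=p(\lceil na\rceil/n)$. Then
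\begin{equation}\label{slack}
0\le\lambda I(a)\le c-a\bar p(a)\qquad\text{for all }a\in[0,1].
\end{equation}
We have $0<c<1$, because $c=0$ would force $\E[BY]=0$ and hence $v_0=0$. From now on, all events are understood to be intersected with $\{BY>c\}$. On this event put $l=c/Y\in[c,B)$. Then
\begin{equation}\label{gain}
v_0=\E[BY-c]\le\E[Y(B-l);\,BY>c].
\end{equation}
We split this expectation according to the position of the interval $(l,B]$.

\medskip\noindent\emph{Step 1: exceptional intervals.}
For $l<a\le B$ we have $p(a)-\bar p(a)\ge(aY-c)+(c-a\bar p(a))$, and both terms are nonnegative. Pinsker's inequality and \eqref{slack} give
\[
\E[aY-c;\ l<a\le B]\le\frac1{8\lambda}.
\]
(If $c=a\bar p(a)$, then $I(a)=0$ and the event has probability zero.) Integrating over $a$ in a set $U$ of Lebesgue measure $|U|$ yields
\begin{equation}\label{weak}
\E\big[Y(B-l)^2;\ (l,B]\subseteq U\big]\le\frac{|U|}{4\lambda}.
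\end{equation}
Let $u_k=c+\varepsilon+k\varepsilon^2$, and let $k_0\ge0$ be the first index with $u_{k_0}\ge1$. Then $k_0+1\le\varepsilon^{-2}$. Consider the disjoint events
\[
E_k=\{u_k\le l<B\le u_{k+1},\ B-l\le\xi\},\qquad0\le k<k_0.
\]
By \eqref{weak} with $U=[0,1]$, intervals longer than $\xi$ contribute at most $1/(4\lambda\xi)$ to \eqref{gain}. Any other interval not covered by an event $E_k$ lies in $[c,u_0]\cup\bigcup_{k\le k_0}[u_k-\xi,u_k+\xi]$, a set of measure at most $3\varepsilon$. By \eqref{weak} and Cauchy--Schwarz, these intervals contribute at most $\sqrt{\varepsilon/\lambda}$. Both contributions are $O(\lambda^{-4/7})$.

\medskip\noindent\emph{Step 2: one block.}
Fix $k$, and put $L=\varepsilon^2+2\xi$ and $\bar u_k=u_k+L$. Let $\tau_0(a)=c/\bar p(a)$, with $\tau_0(a)=\infty$ if $\bar p(a)=0$ or $a>1$. On $[u_k,\bar u_k]$, the function $\tau=\min(\tau_0,\bar u_k)$ is a nondecreasing step function with $\tau(a)\ge a$. We claim that, for $a$ in this interval,
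\begin{equation}\label{block}
\E\big[l^{-1}(\tau(a)-l)_+^2;\ E_k,\ B\ge a\big]\le\frac2\lambda\,(\tau(a)-c)(\tau(a)-a).
\end{equation}
We may assume that the event has positive probability. Then $a\le u_{k+1}$ and $\tau_0=\tau_0(a)<\infty$. For $y>q$ we have
\[
\kl(y,q)=\int_q^y\frac{y-w}{w(1-w)}\,dw\ge\frac{(y-q)^2}{2y(1-q)}.
\]
If $B\ge a$ and $l<\tau_0$, then $p(a)\ge c/l>c/\tau_0=\bar p(a)$, and so
\[
\kl(p(a),\bar p(a))\ge\frac{c\,(\tau_0-l)^2}{2l\,\tau_0(\tau_0-c)}.
\]
The right side of \eqref{slack} equals $c(\tau_0-a)/\tau_0$. This proves \eqref{block} with $\tau_0$ in place of $\tau$.

If $\tau_0>\bar u_k$, it remains to check that $w\mapsto(w-l)^2/((w-c)(w-a))$ is nondecreasing for $w\ge\bar u_k$. Its derivative has the sign of $(l-c)(w-a)-(a-l)(w-c)$. On our event, $a-l\le\xi$, $w-a\ge2\xi$ and $l-c\ge\varepsilon\ge3\xi$. Hence
\[
(a-l)(w-c)\le\xi(w-a)+\xi(l-c+\xi)\le(w-a)\,\frac{l-c+3\xi}2\le(w-a)(l-c),
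\]
and \eqref{block} follows.

Now apply Proposition~\ref{prop:interval}, translated to $[u_k,\bar u_k]$, with $\Gamma=2(\bar u_k-c)/\lambda$. Take for $\nu$ the law of $(l,B)$ restricted to $E_k$ and weighted by $1/l$, so that $|\nu|\le\P(E_k)/u_k$. Since $Y=c/l$, we obtain
\[
\E[Y(B-l);E_k]\le\frac23\Big(\frac{2c^2}\lambda\cdot\frac{L(\bar u_k-c)}{u_k}\cdot\P(E_k)\Big)^{1/2}+\frac1\lambda.
\]

\medskip\noindent\emph{Step 3: summation.}
The function $1-c/a$ is increasing, $L=\varepsilon^2(1+2\varepsilon)$ and $L/u_k\le2\varepsilon$. Therefore $\sum_kL(\bar u_k-c)/u_k\le\zeta(c)+O(\varepsilon)$, uniformly in $c$. By Cauchy--Schwarz, the blocks contribute at most
\[
\frac23\Big(\frac{2c^2\zeta(c)+O(\varepsilon)}\lambda\Big)^{1/2}+\frac1{\lambda\varepsilon^2}.
\]
Since $2c^2\zeta(c)\le\kappa^3/3$, this proves \eqref{info}.
\EndProof

\subsection{Construction of the policy}
We now turn Proposition~\ref{prop:info} into an algorithm. This step is exploration by optimization \citep{LG,XZ}. We give the argument in full, because no constant factor may be lost.

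\begin{lemma}\label{lem:exo}
Let $\lambda>0$, and let $q$ be a distribution on $\mathcal A_n$. There are a distribution $\mu$ on $\mathcal A_n$ with full support and real numbers $\mathbf K_b(a,y)$, for $a,b\in\mathcal A_n$ and $y\in\{0,1\}$, with the following property. For all $p\in\mathcal D$ and all $b$ with $q_b>0$,
\begin{equation}\label{exo}
bp(b)-\E[AC]-\lambda\,\E\Big[\frac{\mathbf K_b(A,C)}{\mu_A}-\log\sum_{b'}q_{b'}e^{\mathbf K_{b'}(A,C)/\mu_A}\Big]\le v(\lambda)+\frac1n,
\end{equation}
where $A\sim\mu$ and $C\sim{\rm Bernoulli}(p(A))$.
\end{lemma}

\Proof
The left side is affine in $p$, so it suffices to consider the finitely many vertices of $\mathcal D$. It is continuous and convex in $(\mu,\mathbf K)$, because the perspective of the log-sum-exp function is convex. The priors on pairs $(B,p)$, with $q_B>0$ and $p$ a vertex, form a compact simplex. By the minimax theorem of \cite{Sion}, the infimum over $(\mu,\mathbf K)$ and the maximum over priors can be interchanged. It thus suffices to show that, for each prior, the infimum of the averaged left side is at most $v(\lambda)$.

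Fix a prior. Replacing $p$ by $\E[p\mid B]\in\mathcal D$ does not change the average. Let $r(b\mid a,y)$ be the posterior of $B$ after observing conversion $y$ at price $a$, with $r=q$ for outcomes of probability zero. For $0<e<1$, choose
\[
\mathbf K_b(a,y)=\mu_a\log\big((1-e)\,r(b\mid a,y)/q_b+e\big)\qquad\text{if }q_b>0.
\]
The sum over $b'$ in \eqref{exo} then equals one. Given $A=a$, the mean of $\log(r(B\mid a,C)/q_B)$ is $I(a)$ plus the divergence of the law of $B$ from $q$, hence at least $I(a)$. The averaged left side is therefore at most
\[
\sum_a\mu_a\big\{\E[Bp(B)]-a\bar p(a)-\lambda I(a)\big\}-\lambda\log(1-e).
\]
Let $e\to0$, and let $\mu$ concentrate at a minimizer in \eqref{info}.
\EndProof

The algorithm rounds all policies down to $\mathcal A_n$ and starts with uniform weights $w_1$ on $\Pi$. For customer $i$, let $q$ be the law of $\pi(X_i)$ under $\pi\sim w_i$, and take $(\mu,\mathbf K)$ from Lemma~\ref{lem:exo}. Offer $A_i\sim\mu$ and update the weights with a kernelized IPS score,
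\begin{equation}\label{update}
w_{i+1}(\pi)\propto w_i(\pi)\exp\Big(\frac{\mathbf K_{\pi(X_i)}(A_i,C_i)}{\mu_{A_i}}\Big).
\end{equation}
Only finitely many vectors $q$ can occur, so no question of measurability arises.

\begin{proposition}[Running regret]\label{prop:online}
Let $|\Pi|\le N$, $N\ge2$, $\rho\le1$ and $\lambda=\kappa/(3\rho^2)$. Let customer $i$ have features $x_i$ and a nonincreasing conversion curve $p_i$, where the sequence $(x_i,p_i)_{i\le n}$ is arbitrary but fixed. Then, for every $\pi\in\Pi$,
\[
\frac1n\sum_{i=1}^n\big(\pi(x_i)\,p_i(\pi(x_i))-\E[R_i]\big)\le\kappa\rho+O(\rho^{8/7}).
\]
In particular, this bounds the running regret in every market.
\end{proposition}

\Proof
Rounding costs at most $1/n$ per customer. For $b=\pi(x_i)$, the bracket in \eqref{exo} equals $\log w_{i+1}(\pi)-\log w_i(\pi)$. These increments sum to at most $\log N$. The average regret is thus at most $v(\lambda)+\lambda\rho^3+2/n$. Here $v(\lambda)=\frac23\kappa\rho+O(\rho^{8/7})$, $\lambda\rho^3=\frac13\kappa\rho$ and $2/n=O(\rho^3)$. For a market, condition on the features.
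\EndProof

\section{Lower bounds}\label{sec:lower}
Throughout this section, $n,N\to\infty$ and $\rho\to0$. We fix $\gamma\in(0,1)$ and put $s=\gamma/4$.

\subsection{Least favorable markets}
As in \cite{KL}, we perturb a demand curve under which many prices earn the same profit. For $0<c<b\le1$ and $0<\delta<b-c$, set
\[
p_c(a)=\min\Big(1,\frac ca\Big),\qquad J_{c,b}=\Big(\frac{bc}{c+\delta},\,b\Big],\qquad
p_{c,b}(a)=\begin{cases}(c+\delta)/b,&a\in J_{c,b},\\ p_c(a),&\text{otherwise.}\end{cases}
\]
Both curves are nonincreasing, $J_{c,b}$ has length at most $\delta/c$, and
\begin{equation}\label{bump}
a\,p_{c,b}(a)\le c+\delta\,\1_{\{a\in J_{c,b}\}},\qquad b\,p_{c,b}(b)=c+\delta.
\end{equation}
Consider the likelihood ratio of Bernoulli$(p_{c,b}(a))$ with respect to Bernoulli$(p_c(a))$. We write $1+\psi_{c,b}(a)$ for its moment of order $1+s$ under the latter law. Then $\psi_{c,b}\ge0$, and $\psi_{c,b}$ vanishes outside $J_{c,b}$.

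On $J_{c,b}$ we have $0\le p_{c,b}(a)-p_c(a)\le(\delta-c(b-a)/b)/b$. A second-order Taylor expansion gives, as $\delta\to0$,
\begin{equation}\label{psi}
\psi_{c,b}(a)\le(1+o(1))\,s(1+s)\,\frac{(\delta-c(b-a)/b)_+^2}{2c(b-c)}\,\1_{\{a\le b\}}.
\end{equation}
This holds uniformly in $a$, and uniformly for $(c,b)$ in compact subsets of $\{0<c<b\le1\}$. In particular, $\psi\le1$ on such a set when $\delta$ is small.

We draw the location of the best price at random. Fix a compact interval $T\subset(0,1]$, a continuous positive density $f$ on $T$, and a continuous function $c$ on $T$ with $0<c(t)<t$. Define
\begin{equation}\label{Theta}
\Theta=\max_{t\in T}\frac{f(t)}{6c(t)^2(1-c(t)/t)},\qquad\delta=(1-\gamma)\,\Theta^{-1/3}\rho.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $r_n\to0$. For all large $n$, all $a\in[0,1]$ and all $g\in[0,r_n]$ with $g+\max T\le1$,
\[
\int_T\psi_{c(t),\,t+g}(a)\,f(t)\,dt\le s(1-\gamma)^2\rho^3.
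\]
\end{lemma}

\Proof
The integrand vanishes outside an interval of length $O(\delta)$. Let $t_0\in T$ be a point of this interval. There, $f(t)$, $c(t)$ and $b=t+g$ equal $f(t_0)$, $c(t_0)$ and $t_0$ up to uniform factors $1+o(1)$. Insert \eqref{psi}, and use $\int_0^\infty(\delta-cw/t_0)_+^2\,dw=\delta^3t_0/(3c)$. The integral is then at most $(1+o(1))s(1+s)\Theta\delta^3$. Finally, $(1+s)(1-\gamma)<1$.
\EndProof

We use two choices, each with a small fixed $\varepsilon>0$.
\begin{enumerate}
\item[(O)] $T=[\varepsilon,1-\varepsilon]$, $f(t)\propto t^2$ and $c(t)=2t/3$. Then $\Theta\to27/8$ as $\varepsilon\to0$.
\item[(S)] $c(t)=c$ is the maximizer in \eqref{kappa}, $T=[c+\varepsilon,1]$ and $f(t)\propto1-c/t$. Then $\Theta\to\kappa^{-3}$ as $\varepsilon\to0$.
\end{enumerate}
These choices explain the two constants. Under (O), the profit level $c(t)$ reveals roughly where the best price lies. A sequential test could use this information, whereas an offline test receives it too late.

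\subsection{Offline tests}
Fix a feature law, a function $c_0$ on $\mathcal X$, and policies $\pi_1,\dots,\pi_k$ with $0<c_0<\pi_j-\delta$. Market $j$ has the conversion curve $p_{c_0(x),\pi_j(x)}$ at $x$, and the reference market $0$ has $p_{c_0(x)}$. Write $J_j(x)=J_{c_0(x),\pi_j(x)}$. Let $X$ be the features of a new customer, and let $\widehat A\sim\widehat\pi(\cdot\mid X)$. By \eqref{bump}, the final regret against $\pi_j$ in market $j$ is at least
\begin{equation}\label{miss}
\delta\,\big(1-\P_j(\widehat A\in J_j(X))\big).
\end{equation}
In an offline test, the law of $(X_i,A_i)_{i\le n}$ is the same in all these markets. We put
\[
S_j=\sum_{i=1}^n\psi_{c_0(X_i),\pi_j(X_i)}(A_i),\qquad
\chi=\max_{j\ne j'}\P\big(J_j(X)\cap J_{j'}(X)\ne\emptyset\big).
\]

\begin{lemma}\label{lem:change}
For every offline test and every selection rule,
\[
\frac1k\sum_j\P_j(\widehat A\in J_j(X))\le\frac1k\sum_j\P\big(S_j>s(1-\gamma)\log N\big)+N^{-s\gamma/2}+\Big(\frac{N^{1-\gamma/2}}k\Big)^{1/2}+\chi^{1/2}.
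\]
\end{lemma}

\Proof
Let $\Lambda_j$ be the likelihood ratio of the data in market $j$ with respect to market $0$. Given all features and actions, the conversions are independent, and the conditional mean of $\Lambda_j^s$ in market $j$ is at most $e^{S_j}$. By Markov's inequality,
\[
\P_j(\Lambda_j>N^{1-\gamma/2})\le\P\big(S_j>s(1-\gamma)\log N\big)+N^{-s\gamma/2}.
\]
The complementary events contribute $\E_0\sum_jw_j\1\{\widehat A\in J_j(X)\}$, where $w_j=k^{-1}\Lambda_j\1\{\Lambda_j\le N^{1-\gamma/2}\}$. Whatever the value of $\widehat A$, the square of this sum is at most
\[
\sum_{j,j'}w_jw_{j'}\1\{J_j(X)\cap J_{j'}(X)\ne\emptyset\}.
\]
Put $W=\sum_jw_j$. Since $X$ is independent of the data, the mean of the last display over $X$ is at most $k^{-1}N^{1-\gamma/2}W+\chi W^2$. The claim follows from Jensen's inequality and $\E_0W\le1$.
\EndProof

We control the first term by Chebyshev's inequality. A sum $S$ of pairwise independent variables in $[0,1]$ has variance at most its mean. Hence
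\begin{equation}\label{cheb}
\E S\le s(1-\gamma)^{3/2}\log N\quad\Longrightarrow\quad\P\big(S>s(1-\gamma)\log N\big)=O(1/\log N).
\end{equation}

\begin{proposition}[Offline lower bound]\label{prop:lowoff}
Under the assumptions of Theorem~\ref{thm:main}(b), $\Reg_{\rm off}(n,N)\ge(2/3-o(1))\rho$.
\end{proposition}

\Proof
Use (O), and let $k=\lfloor N/n^9\rfloor=N^{1-o(1)}$. Let the features $x=(m,x_1,\dots,x_k)$ be uniform on $\{1,\dots,n^3\}\times[0,1]^k$. Let $\Phi$ be the quantile function of $f$, which is Lipschitz. For $\omega\in[0,1]^2$ and $j\le k$, define
\[
t_\omega(m)=\Phi\big(2\operatorname{dist}(\omega_1+m\omega_2,\mathbb Z)\big),\qquad
\pi_{\omega,j}(x)=t_\omega(m)+\sqrt\rho\,x_j.
\]
If $\omega$ is uniform, the variables $t_\omega(m)$, $m\le n^3$, are pairwise independent with density $f$. They are Lipschitz in $\omega$ with constant $O(n^3)$. For large $n$, there are therefore at most $n^9$ functions that approximate every $t_\omega$ from below to within $1/n$. Adding the terms $\sqrt\rho\,x_j$ gives a class $\Pi$ with $|\Pi|\le N$. In every market it satisfies $\max_\Pi V\ge V(\pi_{\omega,j})-1/n$ for all $\omega$ and $j$.

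Fix an offline procedure for $\Pi$. Apply Lemma~\ref{lem:change} for each $\omega$, with $c_0(x)=2t_\omega(m)/3$, and average over uniform $\omega$. We have $\chi=O(\delta/\sqrt\rho)\to0$, so the last three terms tend to zero. The features and actions are independent of $\omega$, and with probability $1-O(1/n)$ the $n$ customers have distinct labels $m$. Given such features and actions, $S_j$ is a sum of pairwise independent functions of $\omega$. By Lemma~\ref{lem:drift}, its mean is at most $s(1-\gamma)^2\log N$. So the first term tends to zero by \eqref{cheb}.

By \eqref{miss}, some market has regret at least $(1-o(1))\delta-1/n$. As $1/n=o(\rho)$ and $\gamma,\varepsilon$ are arbitrary, the claim follows.
\EndProof

\subsection{Sequential tests}
A sequential test can aim its prices at promising policies. We show that, with many policies, this does not increase the information it collects at leading order.

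\begin{proposition}[Sequential lower bound]\label{prop:lowseq}
Under the assumptions of Theorem~\ref{thm:main}(b), $\Reg_{\rm seq}(n,N)\ge(\kappa-o(1))\rho$.
\end{proposition}

\Proof
Use (S). Let $X=(X^1,\dots,X^N)$ have i.i.d.\ coordinates with density $f$, and let $\pi_j(X)=X^j$. Define the markets $0,1,\dots,N$ as above, with $c_0=c$. For fixed weights $w\in[0,\infty)^N$,
\begin{equation}\label{emp}
\E\sup_{U}\Big|\sum_jw_j\big(\1_{\{X^j\in U\}}-\P(X^j\in U)\big)\Big|\le8\|w\|_2,
\end{equation}
where $U$ ranges over intervals. Indeed, passing to half-lines costs a factor of two, and so does symmetrization with random signs. After sorting the $X^j$, Doob's $L^2$ inequality bounds the expected largest absolute partial sum by $2\|w\|_2$.

For fixed $a$, the function $b\mapsto\psi_{c,b}(a)\in[0,1]$ vanishes for $b<a$ and is nonincreasing for $b\ge a$. Its superlevel sets are thus intervals. With $\Psi=s(1-\gamma)^2\rho^3$, Lemma~\ref{lem:drift} and \eqref{emp} give
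\begin{equation}\label{emp2}
\E\sup_a\sum_jw_j\psi_{c,X^j}(a)\le\Psi\sum_jw_j+8\|w\|_2.
\end{equation}

Let $\Lambda_j(i)$ be the likelihood ratio of the first $i$ observations in market $j$ with respect to market $0$. Let $T_j$ be the first $i$ with $\Lambda_j(i)>N^{1-\gamma}$, or infinity if there is none. Set
\[
z_i=\frac1N\sum_j\E_0\big[\Lambda_j(i\wedge T_j)^{1+s}\big],\qquad z_0=1.
\]
Then
\[
z_i-z_{i-1}=\E_0\sum_jw_j\psi_{c,X_i^j}(A_i),\qquad\text{where}\quad
w_j=\frac1N\Lambda_j(i-1)^{1+s}\1_{\{T_j\ge i\}}.
\]
These weights are independent of $X_i$. They satisfy $\E_0\sum_jw_j\le z_{i-1}$. Since $\E_0\Lambda_j(i-1)=1$, they also satisfy $\E_0\|w\|_2^2\le N^{(1-\gamma)(1+2s)-1}\le N^{-\gamma/2}$. By \eqref{emp2}, $z_i\le(1+\Psi)z_{i-1}+8N^{-\gamma/4}$. Consequently,
\[
\frac1N\sum_j\P_j(T_j\le n)\le N^{-s(1-\gamma)}z_n\le N^{-s\gamma(1-\gamma)}\big(1+8nN^{-\gamma/4}\big)\to0,
\]
where we used $\log n=o(\log N)$.

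Finally, put $w_j=N^{-1}\Lambda_j(n)\1\{T_j>n\}$, so that $\E_0\sum_jw_j\le1$ and $\E_0\|w\|_2^2\le N^{-\gamma}$. For each $a$, the set $\{b:a\in J_{c,b}\}$ is an interval of probability $O(\delta)$. By \eqref{emp},
\[
\frac1N\sum_j\P_j\big(\widehat A\in J_j(X),\ T_j>n\big)=\E_0\sum_jw_j\1_{\{\widehat A\in J_j(X)\}}\le O(\delta)+8N^{-\gamma/2}\to0.
\]
The bound \eqref{miss} holds for every test, so some market has regret at least $(1-o(1))\delta$. As $\gamma$ and $\varepsilon$ are arbitrary, the claim follows. This completes the proof of Theorem~\ref{thm:main}.
\EndProof

\section{Application to insurance pricing}\label{sec:appl}

\subsection{Choice of the price test}
Uniform randomization is a common default. The bound of Example~\ref{ex:tests} for this test is also sharp.

\begin{proposition}[Uniform test]\label{prop:uniform}
Assume the regime of Theorem~\ref{thm:main}(b), and let the test prices be i.i.d.\ uniform on $[0,1]$, independently of the features. Then the minimax final regret for a worst-case class of at most $N$ policies is asymptotic to $(8/9)^{1/3}\rho$.
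\end{proposition}

\Proof
Only the lower bound remains. Let $X$ be uniform on $[0,1]^N$, and set $t=1-\varepsilon$, $c_0=2t/3$ and $\pi_j(x)=t+\sqrt\rho\,x_j$. Take $\delta=(1-\gamma)(8t^2/9)^{1/3}\rho$. Integrating \eqref{psi} over $a$ gives
\[
\E S_j\le(1+o(1))\,n\,s(1+s)\,\frac{9\delta^3}{8t^2}\le s(1-\gamma)^2\log N
\]
for large $n$. Also $\chi=O(\sqrt\rho)$. Now apply \eqref{cheb}, Lemma~\ref{lem:change} and \eqref{miss}, and let $\gamma,\varepsilon\to0$.
\EndProof

At leading order, the number of quotes needed for a given regret is proportional to the cube of the constant. Table~\ref{tab} compares the three tests. The maximizer in \eqref{kappa} solves $2(1-c)+3c\log c=0$, which gives $c\approx0.4664$ and $\kappa^3=2c^2(1-c)\approx0.23215$. A good choice of the offline test saves two thirds of the quotes, while making the test sequential saves only a further $22\%$.

\begin{table}[ht]
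\centering
\begin{tabular}{lcc}
\toprule
Price test & Limit of minimax regret$/\rho$ & Relative number of quotes\\
\midrule
Uniform & $(8/9)^{1/3}\approx0.9615$ & $3$\\
Best offline & $2/3\approx0.6667$ & $1$\\
Best sequential & $\kappa\approx0.6146$ & $27\kappa^3/8\approx1/1.276$\\
\bottomrule
\end{tabular}
\caption{Final regret for worst-case classes with $\log n\ll\log N\ll n$.}\label{tab}
\end{table}

\subsection{Linear tariffs}
The constant $2/3$ also arises for a class used in practice. Fix $d\ge1$ and let $\mathcal X=[0,1]^{d-1}$. The linear tariffs are the rules $\vartheta_0+\sum_{k=1}^{d-1}\vartheta_kx_k$ with $\vartheta\in[-1,1]^d$, clipped to $[0,1]$. For $d=1$ these are the constant prices.

\begin{theo}[Linear tariffs]\label{thm:linear}
For fixed $d$ and $n\to\infty$, the minimax final regret against linear tariffs, over all independent tests and all selection rules, is asymptotic to
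\[
\frac23\Big(\frac{d\log n}{3n}\Big)^{1/3}.
\]
\end{theo}

\Proof
For the upper bound, round each coefficient down to the grid $-1+n^{-1/3}\mathbb Z$. This lowers prices by at most $dn^{-1/3}$ and leaves at most $(2n^{1/3}+1)^d$ policies. The claim follows from Example~\ref{ex:tests}.

For the lower bound, let $X$ be uniform and put $\xi=n^{-1/3}\log n$. Let $g_1,\dots,g_N$ be the affine functions with all $d$ coefficients in $\xi\mathbb Z\cap[0,1/\log n]$. Then $\log N\sim(d/3)\log n$ and $\rho=o(\xi)$. Use (O). For $t\in T$ and large $n$, the policies $\pi_j=t+g_j$ are linear tariffs, and we take $c_0=2t/3$.

Two of the $g_j$ differ by at least $\xi$ in a slope, or else they differ by a constant of at least $\xi$. In both cases, the probability that they lie within $O(\delta)$ of each other is $O(\delta/\xi)$. Thus $\chi\to0$.

By Lemma~\ref{lem:drift}, the average of $\E S_j$ over $t\sim f$ is at most $s(1-\gamma)^2\log N$ for each $j$. Fix a value of $t$ for which the average over $j$ satisfies this bound. By Markov's inequality, at least $(1-\sqrt{1-\gamma})N$ indices have $\E S_j\le s(1-\gamma)^{3/2}\log N$. The test is independent, so \eqref{cheb} applies to them. Lemma~\ref{lem:change} for these indices and \eqref{miss} give a market with regret at least $(1-o(1))\delta$. Let $\gamma,\varepsilon\to0$.
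\EndProof

\section{Conclusion}
For nonincreasing demand and worst-case classes with $\log n\ll\log N\ll n$, we have determined the minimax regret of price learning at leading order. One randomized test followed by a kernelized IPS rule is asymptotically optimal among all offline procedures. It needs about $27.6\%$ more quotes than the best sequential test to find an equally good pricing rule. This quantifies the cost of the offline approach of \cite{GSW} when their regression assumption is dropped. A sequential test has a second advantage: it can earn the same guarantee on average while it is still running.

The results are statistical and asymptotic. Rules \eqref{rule} and \eqref{update} range over the whole policy class, and we make no claim that they can be computed efficiently. The deployed prices are randomized, and the remainder terms have not been optimized. The sequential constant for classes of polynomial size, including linear tariffs of fixed dimension, is not determined here. It would also be useful to allow expected claims to depend on which customers accept an offer.

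\end{document}
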